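# Stability of Suboptimal Explicit Receding Horizon Control via a Projection Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bemporad and Filippi approximate the explicit solution of linear-quadratic receding horizon control (RHC) by accepting slightly negative Lagrange multipliers. For this relaxation, they give a priori error bounds. They also give a threshold that guarantees closed-loop stability when the terminal cost, the terminal set, and the control law on that set come from the linear-quadratic regulator. We give a simpler proof of these results, with the same hypotheses and constants. In suitable coordinates, the relaxed solution is the exact projection of a small constant vector onto the feasible set. The error bounds follow at once, and stability strictly below the threshold follows by summing one inequality. Neither a dual program nor an invariance principle is used. At the threshold itself, an example shows that the estimates of the original proof are not sufficient, and we supply the missing step.

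**Key Words.** Receding horizon control, multiparametric quadratic programming, suboptimal control, error bounds, asymptotic stability.

## 1. Introduction

For a linear plant with linear constraints and a quadratic cost, the receding horizon control (RHC) law is piecewise affine and can be computed offline by multiparametric quadratic programming (MPQP); see Ref. 1. Since the number of pieces can be very large, approximations with fewer pieces are of interest.

Bemporad and Filippi (Ref. 2) obtain such approximations by relaxing the Karush-Kuhn-Tucker (KKT) conditions. Their a priori results concern the case where only the sign condition on the multipliers is relaxed. The main one is the stability theorem (Theorem 5.2 of Ref. 2), which is accompanied by a bound on the error in the control move (Theorem 4.2 of Ref. 2). The proofs estimate the cost error through the Dorn dual, pass to the optimizer through two further lemmas, and apply the LaSalle invariance principle to the exact value function.

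Stability guarantees have also been given for other approximate explicit laws (Ref. 3) and for online suboptimal schemes (Ref. 4). For general feasible approximations, a recent result (Ref. 5) turns a constant additive cost error into convergence to a neighborhood of the origin. We know of no proof of the theorem of Ref. 2 other than the original.

In this paper, we derive both theorems from one inequality, Lemma 4.1, whose proof takes two lines. The stability proof never refers to the exact optimizer or to the value function. It shows that the state reaches the terminal set in finite time, after which the controller is linear.

Ref. 2 permits equality in the stability threshold, and this case needs care. The closed loop may be discontinuous, and then a strictly decreasing Lyapunov function does not imply convergence; see Ref. 6 for this phenomenon and Section 6 for an example in the present setting. Strictly below the threshold, the decrease obtained in Ref. 2 has a uniform margin outside the terminal set and there is no difficulty. The last step of our proof settles the case of equality, so that the theorem holds as stated.

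Several ingredients are standard. Bounding the error of an approximate KKT point by perturbing the data is a classical idea (Refs. 7–8). The shift of variables in Section 3 is used in Ref. 1, and the use of deviations from the regulator as decision variables goes back to Refs. 9–10. Shifting the previous input sequence and proving finite-time entry into the terminal set are familiar from Refs. 4 and 11. Our contribution is the resulting short argument for the scheme of Ref. 2 and the treatment of equality.

## 2. Receding Horizon Control

The plant and its constraints are

$$x(t+1)=\mathscr Ax(t)+\mathscr Bu(t),\tag{1}$$

$$D_1x(t)+D_2u(t)\le d,\tag{2}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$, the pair $(\mathscr A,\mathscr B)$ is stabilizable, and $d>0$ componentwise. Given $x_0=x$ and $U=[u_0',\dots,u_{T-1}']'$, let $x_{k+1}=\mathscr Ax_k+\mathscr Bu_k$. The RHC problem is

$$\min_U\ J(U,x)\triangleq x_T'Px_T+\sum_{k=0}^{T-1}[x_k'Qx_k+u_k'Ru_k],\tag{3a}$$

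$$\text{s.t.}\quad D_1x_k+D_2u_k\le d,\quad k=0,\dots,T-1,\qquad x_T\in\Omega.\tag{3b}$$

The weights are symmetric, $Q$ and $R$ are positive definite, $P$ is nonnegative definite, and $\Omega$ is a polyhedron containing the origin. We write $X_f$ for the set of states at which (3) is feasible, $U^*(x)$ for the optimizer, and $\phi^*(x)$ for the optimal value. The symbol $\|\cdot\|$ denotes the Euclidean norm, and $\mathbf 1$ is a vector of ones.

## 3. Multiparametric Quadratic Programming

Once the predicted states are eliminated, (3) reads

$$\min_U\ (1/2)U'HU+x'C'U+(1/2)x'Yx,\qquad\text{s.t.}\quad AU\le b+Fx,\tag{4}$$

with $H$ positive definite. Choose any square matrix $L$ with $H=2L'L$, and set

$$v\triangleq L(U+H^{-1}Cx),\qquad G\triangleq AL^{-1},\qquad f(x)\triangleq b+(F+AH^{-1}C)x.\tag{5}$$

The cost equals $\|v\|^2$ plus a function of $x$ alone, its gradient with respect to $U$ is $HU+Cx=2L'v$, and the feasible set becomes

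$$\mathscr V(x)\triangleq\{v:\ Gv\le f(x)\}.$$

Thus, the optimizer $v^*(x)$ is the point of $\mathscr V(x)$ nearest to the origin.

## 4. Approximate MPQP

We recall Case C of Ref. 2. Let $N$ index linearly independent rows of $A$; in degenerate cases, $N$ is the reduced active set, as in Section 3.1 of Ref. 2. A subscript $N$ on $A,b,F,G,f$ selects these rows. The equations

$$HU+Cx+A_N'\lambda=0,\qquad A_NU=b_N+F_Nx\tag{6}$$

have a unique solution $(U^N(x),\lambda^N(x))$, which is affine in $x$. Given a relaxation vector $\epsilon^N\ge0$, the approximate critical region is the closed polyhedron

$$\mathrm{CR}_N\triangleq\{x:\ AU^N(x)\le b+Fx,\ \ \lambda^N(x)\ge-\epsilon^N\}.$$

An *approximate solution* assigns to each $x\in X_f$ a set $N=N(x)$ with $x\in\mathrm{CR}_N$, and returns $\hat U(x)\triangleq U^N(x)$. The algorithm of Ref. 2 produces such an assignment; how it does so plays no role below.

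### 4.1. Projection Inequality

Let $v^N(x)$ be $U^N(x)$ in the coordinates (5), and define

$$c^N\triangleq(1/2)G_N'\epsilon^N,\qquad\text{so that}\qquad\|c^N\|^2=(1/2)(\epsilon^N)'A_NH^{-1}A_N'\epsilon^N.\tag{7}$$

The next lemma says that $v^N(x)$ is the point of $\mathscr V(x)$ nearest to $c^N$.

**Lemma 4.1.** Let $x\in\mathrm{CR}_N$, $v=v^N(x)$, and $c=c^N$. Then, every $w\in\mathscr V(x)$ satisfies $(v-c)'(v-w)\le0$, or equivalently,

$$\|v\|^2+\|v-w-c\|^2\le\|w\|^2+\|c\|^2.\tag{8}$$

**Proof.** By (6), $v=-(1/2)G_N'\lambda^N(x)$ and $G_Nv=f_N(x)$. Hence,

$$2(v-c)'(v-w)=-[\lambda^N(x)+\epsilon^N]'[f_N(x)-G_Nw]\le0,$$

because both brackets are nonnegative. The first expression is the left side of (8) minus its right side. □

### 4.2. A Priori Error Bounds

The following statement contains Lemmas 4.3–4.4 and Theorem 4.2 of Ref. 2.

**Theorem 4.1.** Let $x\in\mathrm{CR}_N$, $\Delta U\triangleq U^N(x)-U^*(x)$, and $\kappa\triangleq(\epsilon^N)'A_NH^{-1}A_N'\epsilon^N$. Then,

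$$J(U^N(x),x)-\phi^*(x)\le\kappa/2,\qquad\Delta U'H\Delta U\le\kappa,\qquad|\Delta U_i|\le\sqrt{\kappa[H^{-1}]_{ii}}.$$

In particular, suppose that an approximate solution uses $\epsilon^N=\epsilon(N)\mathbf 1$, with

$$\epsilon(N)\le\frac{\rho}{\sqrt{\mathbf 1'A_NH^{-1}A_N'\mathbf 1}}\ \min_{i=1,\dots,n_u}\frac1{\sqrt{[H^{-1}]_{ii}}}$$

for each nonempty $N$. Then, the first $n_u$ entries of $\hat U(x)-U^*(x)$ are at most $\rho$ in absolute value, for all $x\in X_f$.

**Proof.** Apply Lemma 4.1 with $w=v^*=v^*(x)$. The first bound is given by (8) and (7). By optimality, $(v^*)'(v^*-v)\le0$. Adding this to $(v-c)'(v-v^*)\le0$ gives $\|v-v^*\|^2\le c'(v-v^*)$, so that

$$\Delta U'H\Delta U=2\|v-v^*\|^2\le2\|c\|^2=\kappa.$$

The third bound is then the Cauchy-Schwarz inequality for the inner product defined by $H$, and the last assertion follows by substitution. □

## 5. Suboptimal Receding Horizon Control

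The controller applies the first block of $\hat U(x(t))$ as $u(t)$. Following Ref. 2, we call it SRHC if the following conditions hold:

(a) $P=(\mathscr A+\mathscr B\mathscr K)'P(\mathscr A+\mathscr B\mathscr K)+Q+\mathscr K'R\mathscr K$, where $\mathscr K\triangleq-S^{-1}\mathscr B'P\mathscr A$ and $S\triangleq R+\mathscr B'P\mathscr B$;

(b) $\mathscr P\triangleq\{x:(D_1+D_2\mathscr K)x\le d\}$ is a bounded neighborhood of the origin;

(c) $\Omega=\{x:(\mathscr A+\mathscr B\mathscr K)^tx\in\mathscr P,\ \forall t\ge0\}$;

(d) $\epsilon^N=\epsilon(N)\mathbf 1$, for scalars $\epsilon(N)\ge0$;

(e) $N(x)=\varnothing$ for all $x\in\mathrm{CR}_\varnothing$.

Condition (e) says that the solution is exact on the whole closed set $\mathrm{CR}_\varnothing$, as it is in the proof given in Ref. 2.

By (a), $P$ is positive definite and is a Lyapunov matrix for $\mathscr A+\mathscr B\mathscr K$, whose powers therefore tend to zero. The set $\Omega$ is invariant under $u=\mathscr Kx$ and contains a small ellipsoid $\{x'Px\le\alpha\}$, $\alpha>0$. It is a polyhedron (Ref. 12), since $(\mathscr A+\mathscr B\mathscr K)^t\mathscr P\subseteq\mathscr P$ for all large $t$. Discarding any trivial inequalities $0\le0$ from its description, we have $b>0$.

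### 5.1. Feasibility

Completing the square in $u_k$ and using (a), we get

$$x_k'Qx_k+u_k'Ru_k+x_{k+1}'Px_{k+1}=x_k'Px_k+\|v_k\|^2,\qquad v_k\triangleq S^{1/2}(u_k-\mathscr Kx_k).\tag{9}$$

Summation over $k$ yields

$$J(U,x)=x'Px+\|v\|^2,\qquad v\triangleq[v_0',\dots,v_{T-1}']'.\tag{10}$$

Here, $v=LU+Mx$ for some square $L$ and some $M$. Comparing (10) with (4) gives $H=2L'L$ and $M=LH^{-1}C$. So this $v$ is an instance of (5), and we use it from now on.

The choice $v=0$ means $u_k=\mathscr Kx_k$. By (c), it is feasible exactly when $x\in\Omega$. Since $v^\varnothing(x)=0$, this shows that $\mathrm{CR}_\varnothing=\Omega$ and that SRHC equals $u=\mathscr Kx$ on $\Omega$.

Let $v_+\triangleq[v_1',\dots,v_{T-1}']'$ denote the tail of $v$. Since $u=\mathscr Kx$ is admissible on $\Omega$ and leaves it invariant,

$$v\in\mathscr V(x_0)\quad\Longrightarrow\quad[v_+',0']'\in\mathscr V(x_1).\tag{11}$$

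In particular, a feasible $v$ with zero tail leads to $x_1\in\Omega$.

### 5.2. Stability

We can now prove Theorem 5.2 of Ref. 2.

**Theorem 5.1.** Let (a)–(e) hold, and let $\gamma>0$ be the largest number such that $\mathscr E\triangleq\{x:x'Qx\le\gamma\}\subseteq\mathrm{CR}_\varnothing$. Assume that

$$\epsilon(N)\le\sqrt{2\gamma/(\mathbf 1'A_NH^{-1}A_N'\mathbf 1)}\tag{12}$$

for every nonempty $N$ used by the controller. Then, for all $x(0)\in X_f$, the closed loop is defined and satisfies (2) at all times, and the state enters $\Omega$ in finite time. The origin is asymptotically stable, with domain of attraction $X_f$.

**Proof.** By (11), the state remains in $X_f$, and (2) holds because $\hat U$ is feasible. On the invariant neighborhood $\Omega$ of the origin, the closed loop is the stable linear system with matrix $\mathscr A+\mathscr B\mathscr K$. Hence, it suffices to show that every trajectory enters $\Omega$. Suppose that one does not, so that $x(t)'Qx(t)>\gamma$ for all $t$.

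*Step 1: Summation.* Let $\delta$ be the largest value of $\|c^N\|^2$ over the sets $N$ in use. By (7) and (12), $\delta\le\gamma$. Let $v(t)$ be the sequence chosen at time $t$, and let

$$V(t)\triangleq x(t)'Px(t)+\|v(t)\|^2\ge0.$$

Apply (8) at $x(t+1)$, with $w$ the shifted sequence (11), and then use (9):

$$V(t+1)\le x(t+1)'Px(t+1)+\|v_+(t)\|^2+\delta\le V(t)-[x(t)'Qx(t)-\delta].$$

The brackets are positive, and their sum is at most $V(0)$. Thus, $x(t)'Qx(t)\to\delta$. If $\delta<\gamma$, this is a contradiction, and the theorem is proved whenever all the inequalities (12) are strict.

*Step 2: The case $\delta=\gamma$.* Now, $x(t)'Qx(t)\to\gamma$. By (9),

$$x(t+1)'Px(t+1)-x(t)'Px(t)\le\|v_0(t)\|^2-\gamma.$$

Since $x(t)'Px(t)$ is bounded below, $\limsup\|v_0(t)\|^2\ge\gamma$. The states are bounded and there are finitely many index sets. We may therefore restrict $t$ to a subsequence along which $N(x(t))=N$ is fixed and

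$$x(t)\to y\in\mathscr E,\qquad x(t+1)\to z\in\mathscr E,\qquad v(t)\to\bar v=v^N(y),\qquad\|\bar v_0\|^2\ge\gamma.$$

As $y\in\mathrm{CR}_N\cap\Omega$, inequality (8) applies with $w=0$ and gives

$$\|\bar v\|^2+\|\bar v-c^N\|^2\le\gamma\le\|\bar v_0\|^2.$$

Hence, $c^N=\bar v$ is nonzero and has zero tail.

The constraints (3b) for $k=0$ do not involve $v_+$. Each of the others has the form

$$h_i'x_1+g_i'v_+\le b_i,$$

where $g_i'$ is the tail of the $i$th row of $G$. Let $I$ index the constraints of this second kind that belong to $N$. The set $I$ is nonempty; otherwise, $v(t)=-(1/2)G_N'\lambda^N(x(t))$ would have zero tail, and $x(t+1)$ would lie in $\Omega$. The tail of $c^N$ is $(\epsilon(N)/2)\sum_{i\in I}g_i$, with $\epsilon(N)>0$, and so $\sum_{i\in I}g_i=0$. Adding the constraints in $I$ thus eliminates $v_+$ and leaves an inequality

$$h'x_1\le\beta,\qquad\beta>0.$$

It holds for every $x_1\in\Omega$, since such a point satisfies each summand with $v_+=0$. It holds with equality at $x(t+1)$, since the constraints in $N$ are active, and hence also at $z$.

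The ellipsoid $\mathscr E\subseteq\Omega$ has only one supporting halfspace at $z$. Consequently, each defining inequality of $\Omega$ is either strict at $z$ or equivalent to $h'x_1\le\beta$. In both cases, $x(t+1)$ satisfies it for large $t$ in the subsequence. There are finitely many such inequalities, so $x(t+1)\in\Omega$ for some $t$, a contradiction. □

## 6. Example

The proof in Ref. 2 uses three properties of $\hat U$: it is feasible, it is exact on $\mathrm{CR}_\varnothing$, and its cost exceeds $\phi^*$ by at most $\gamma$. These properties alone do not imply convergence, so some further argument, such as Step 2, is necessary.

**Example 6.1.** Let $x(t+1)=x(t)+u(t)$, with $|u|\le1/2$, $Q=1$, $R=2$, and $T=2$. Conditions (a)–(c) give

$$P=2,\qquad\mathscr K=-1/2,\qquad\Omega=[-1,1],\qquad\gamma=1,\qquad v_k=2u_k+x_k.$$

For $x=1+s$ with $0<s\le1$, use the sequence $U=[-s/2,\,-1/2]'$. At all other states, use the exact optimizer.

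This sequence is feasible, since $x_1=1+s/2$ and $x_2=(1+s)/2\in\Omega$, and it corresponds to $v=[1,\,s/2]'$. Every feasible sequence has $v_0\ge s$. By (10), the cost error is therefore at most

$$1+s^2/4-s^2<\gamma.$$

So this piecewise affine law has all three properties. Nevertheless, the trajectory from $x(0)=2$ is $x(t)=1+2^{-t}$, which does not tend to the origin. Theorem 5.1 shows that no SRHC law satisfying (12) can behave in this way.

## 7. Conclusions

Relaxing the sign of the multipliers replaces the projection of the origin onto the feasible set by the projection of a vector $c^N$. The a priori error bounds of Ref. 2 are bounds on $\|c^N\|$, and its stability threshold is the condition $\|c^N\|^2\le\gamma$. Under conditions (a)–(e), a single summation proves stability when this inequality is strict, and the uniqueness of the tangent plane to an ellipsoid extends the result to equality.
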